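# A sharp Gaussian comparison for the Fisher information along entropic interpolations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the Fisher information of an entropic interpolation can be, given the Fisher informations of its endpoints. Among log-concave marginals the maximum is attained by isotropic Gaussians, at every time, at every temperature and in every dimension. At positive temperature there are no other maximizers. If only one marginal is log-concave the sharp bound is different, and it is approached by Gaussian mixtures. As consequences we obtain Sobolev estimates that are uniform in the temperature, a Brunn–Minkowski inequality for the Fisher information along Wasserstein geodesics, and a sharp bound on the entropic cost in terms of the marginals.

## 1 Introduction

In 1931 Schrödinger asked for the most probable behaviour of a large system of Brownian particles whose initial and final distributions have been observed [Sch31]. In modern terms (see [Léo14]), given $\mu_0,\mu_1\in\mathcal P(\mathbb R^n)$ and a temperature $\varepsilon>0$, one solves
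$$\boxed{\ \min\{H(\gamma\mid \mathsf R_\varepsilon):\gamma\in\Gamma(\mu_0,\mu_1)\},\ }$$
where $H$ is the relative entropy, $\Gamma(\mu_0,\mu_1)$ is the set of couplings, and $\mathsf R_\varepsilon$ has the heat kernel as its density. The distribution $\mu^\varepsilon_t=\varrho^\varepsilon_t\mathcal L^n$ of the particles at time $t\in[0,1]$ is the *entropic interpolation*. As $\varepsilon\to0$ it converges to the Wasserstein geodesic $\mu_t^0$.

In their proof of the Benamou–Brenier formula for this problem, Garatti, Nenna, Rota Nodari and Tamanini [GNRT26, Proposition 4.4] show that
$$\sup_{t\in[0,1]}\int(1+|x|^2)\,|\nabla\varrho^\varepsilon_t|\,\mathrm dx<+\infty \tag{1.1}$$
when the marginals are strongly log-concave with two-sided Hessian bounds. Their estimate comes from Grönwall's lemma at fixed $\varepsilon$. It suggests a quantitative question: *how much rougher than its endpoints can an entropic interpolation be?* We measure roughness by the Fisher information $\mathcal I(\varrho\mathcal L^n)=\int|\nabla\varrho|^2/\varrho$, which, together with the fourth moment, controls (1.1).

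This quantity also governs the entropic cost. Conforti and Tamanini [CT21] and Chizat et al. [Chi+20] identified $\frac18\int_0^1\mathcal I(\mu^0_t)\,\mathrm dt$ as the coefficient of $\varepsilon^2$ in its expansion, assuming that the integral is finite. The a priori bound of [Chi+20, Proposition 1] requires two-sided bounds on the Hessian of the Brenier potential and, for $n\ge2$, a Lipschitz bound on that Hessian.

Several neighbouring results are known. For independent random vectors, the Blachman–Stam inequality [Sta59, Bla65] says that $1/\mathcal I$ is superadditive. Toscani [Tos15] proved that $1/\mathcal I$ is concave along the heat flow of a log-concave measure. Aras and Courtade [AC22] obtained Gaussian comparisons for the entropy of dependent sums. Kolesnikov [Kol13] bounded Sobolev norms of the Brenier map by the Fisher information of the source. For Wasserstein geodesics between strongly log-concave measures, Han and Zhu [HZ26] and Gozlan, Malamut and Waldspurger [GMW26] found sharp Poincaré and Talagrand constants in terms of the curvature of the endpoints. These last results limit how much the interpolation can spread out, whereas we need to limit how much it can concentrate or oscillate.

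The main obstacle is that log-concavity can be lost at intermediate times, already for $\varepsilon=0$ [SW16]. The hypothesis must therefore be used at the endpoints only. Our starting point is the idea of Chewi and Pooladian [CP23], who combined the Cramér–Rao and Brascamp–Lieb inequalities to bound the extreme eigenvalues of the Hessians of the Schrödinger potentials. (For the propagation of such bounds in time, see [Con24].) We use the same two inequalities to compare averages of $\operatorname{tr}h(\cdot)$ at different times, for every function $h$ that is convex both in $u$ and in $1/u$. We then decompose the Fisher information at time $t$ into two such averages and a bounded remainder, with no loss in the Gaussian case.

Write $S(\mu)=n/\mathcal I(\mu)$, so that $S=s$ for a Gaussian with covariance $s\,\mathrm{Id}$. We call such Gaussians *isotropic*, whatever their mean.

**Theorem 1.1** (Simplified version of Theorem 3.3). *If $\mu_0,\mu_1$ are log-concave with finite Fisher information, then for all $\varepsilon\ge0$ and $t\in\,]0,1[$*
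$$\boxed{\ S(\mu^\varepsilon_t)\ge(1-t)^2S(\mu_0)+t^2S(\mu_1)+t(1-t)\sqrt{4S(\mu_0)S(\mu_1)+\varepsilon^2}.\ }$$
*For $\varepsilon>0$, equality holds if and only if both marginals are isotropic Gaussians.*

Theorem 3.4 gives the sharp bound when just one marginal is log-concave. We do not treat the case in which neither is.

**Outline of the contents.** Section 2 fixes the notation and lists the known results that we use. In Section 3 we compute two examples, state the main theorems and derive their corollaries. Section 4 contains the technical lemmas, followed by the proofs of the theorems.

## 2 Preliminaries and setting

**The Schrödinger problem.** All marginals are assumed to lie in $\mathcal P_2(\mathbb R^n)$ and to have finite entropy $H_i:=H(\mu_i\mid\mathcal L^n)$. A *log-concave measure* is a probability measure with a log-concave density. Such a density is bounded and has moments of all orders, so it meets these requirements.

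Let $\mathsf R_\varepsilon$ have density $\mathsf r_\varepsilon(x,y)=(2\pi\varepsilon)^{-n/2}e^{-|x-y|^2/2\varepsilon}$. For $\gamma\in\Gamma(\mu_0,\mu_1)$,
$$\varepsilon H(\gamma\mid\mathsf R_\varepsilon)=\int\frac{|x-y|^2}2\,\mathrm d\gamma+\varepsilon H(\gamma\mid\mu_0\otimes\mu_1)+\varepsilon(H_0+H_1)+\frac{n\varepsilon}2\log(2\pi\varepsilon). \tag{2.1}$$
There is a unique minimizer $\gamma^\varepsilon$, and it is the only coupling of the form $(f\otimes g)\mathsf R_\varepsilon$ with $f,g\ge0$ Borel; see [GT21, Proposition 2.1] and [Nut21, Theorem 2.1]. We denote by $\gamma^0$ the unique quadratic optimal plan. For $\varepsilon\ge0$ the interpolation is
$$\mu^\varepsilon_t=\operatorname{law}\Big((1-t)Y_0+tY_1+\sqrt{\varepsilon t(1-t)}\,N\Big), \tag{2.2}$$
where $(Y_0,Y_1)\sim\gamma^\varepsilon$ and $N$ is an independent standard Gaussian vector. For $\varepsilon>0$ this agrees with the usual definition $\varrho^\varepsilon_t=f^\varepsilon_tg^\varepsilon_t$ through the forward and backward heat flows, because
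$$\mathsf r_{\varepsilon t}(x,z)\,\mathsf r_{\varepsilon(1-t)}(z,y)=\mathsf r_\varepsilon(x,y)\,\mathsf r_{\varepsilon t(1-t)}((1-t)x+ty,z).$$

We use three known facts.

* **(F1)** For fixed $\varepsilon>0$, if the marginals converge weakly, then so do the plans $\gamma^\varepsilon$, to the plan of the limit marginals [GNB22, Theorem 1.4].
* **(F2)** For fixed marginals, $\gamma^\varepsilon\to\gamma^0$ weakly as $\varepsilon\to0$ [Mik04, CDPS17].
* **(F3)** Set $\mathcal E(\varepsilon):=\varepsilon H(\gamma^\varepsilon\mid\mathsf R_\varepsilon)-\frac12W_2^2(\mu_0,\mu_1)-\frac\varepsilon2(H_0+H_1)$. If the marginals have bounded densities and compact supports, then by [CT21, Theorem 1.1(ii) and (1.8)]
$$\mathcal E(\varepsilon)=\int_0^\varepsilon\frac r4\int_0^1\mathcal I(\mu^r_t)\,\mathrm dt\,\mathrm dr.$$

**The Fisher information.** We set $\mathcal I(\mu)=4\int|\nabla\sqrt\varrho|^2$ if $\mu=\varrho\mathcal L^n$ with $\sqrt\varrho\in H^1(\mathbb R^n)$, and $\mathcal I(\mu)=+\infty$ otherwise. Thus $S(\mu)=n/\mathcal I(\mu)\in[0,+\infty[$. We use the same symbols for random vectors, and note that $S(aX)=a^2S(X)$. The standard dual formula
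$$\mathcal I(\mu)=\sup\Big\{\int(2\operatorname{div}w-|w|^2)\,\mathrm d\mu:\ w\in C_c^\infty(\mathbb R^n;\mathbb R^n)\Big\} \tag{2.3}$$
shows that $S$ is weakly upper semicontinuous and does not decrease under convolution.

We fix a smooth $\zeta:\mathbb R^n\to[0,1]$ equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$, and put $\zeta_r=\zeta(\cdot/r)$.

**Trace functions.** Inequalities between symmetric matrices are meant in the sense of quadratic forms. If a continuous function $h$ is nondecreasing (respectively convex) on an interval $J$, then so is $M\mapsto\operatorname{tr}h(M)$ on the symmetric matrices with spectrum in $J$ [Car10, Theorem 2.10].

## 3 The choice of marginals and the main results

For $s_0,s_1,\varepsilon\ge0$ define
$$G^\varepsilon_t(s_0,s_1):=(1-t)^2s_0+t^2s_1+t(1-t)\sqrt{4s_0s_1+\varepsilon^2}.$$
The examples in [GNRT26, Section 3] are Gaussians and Gaussian mixtures. These two families turn out to be the extremal ones for our question. The first computation is well known; see for instance [MGM22].

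**Example 3.1.** Let $\mu_i$ be Gaussian with covariance $s_i\mathrm{Id}$, and let $\kappa>0$ solve $\kappa^2+\varepsilon\kappa=s_0s_1$. Consider the Gaussian coupling with cross-covariance $\kappa\,\mathrm{Id}$. For $\varepsilon=0$ it is $\gamma^0$. For $\varepsilon>0$ the mixed term of its log-density is $\kappa\,x\cdot y/(s_0s_1-\kappa^2)=x\cdot y/\varepsilon$, so it is $\gamma^\varepsilon$. Since $2\kappa+\varepsilon=\sqrt{4s_0s_1+\varepsilon^2}$, formula (2.2) gives
$$S(\mu^\varepsilon_t)=G^\varepsilon_t(s_0,s_1).\qquad\blacklozenge$$

A mixture of distant Gaussians behaves differently. It cuts the other marginal into small cells, and the smoothness of that marginal is then of no help.

**Example 3.2.** Fix $\mu_1$, $s_0>0$, $\varepsilon\ge0$ and $t\in\,]0,1[$, and let $v:=G^\varepsilon_t(s_0,0)=(1-t)^2s_0+\varepsilon t(1-t)$. We claim that
$$\inf\{S(\mu^\varepsilon_t):\ \mu_0\text{ a finite Gaussian mixture with }S(\mu_0)\ge s_0\}\le v. \tag{3.1}$$

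Let $Y\sim\mu_1$ and $\eta>0$. Choose a function $\xi$ of $Y$ with finitely many values $x_1,\dots,x_m$, $m\ge2$, such that $\mathbb E|\xi-Y|^2\le\eta^2$. For $L>0$ let $\mu_0$ be the law of $Y_0=L\xi+\sqrt{s_0}N'$, where $N'$ is an independent standard Gaussian. Then $S(\mu_0)\ge s_0$.

Enlarging the probability space, choose $Y_1$ with $(Y_0,Y_1)\sim\gamma^\varepsilon$. The law of $(Y_0,Y)$ has relative entropy at most $\log m$ with respect to $\mu_0\otimes\mu_1$, since $Y_0$ depends on $Y$ only through $\xi$. Using it as a competitor in (2.1), or in the transport problem if $\varepsilon=0$, we get
$$\mathbb E[Y_0\cdot(Y-Y_1)]\le\varepsilon\log m.$$
Dividing by $L$ gives $\mathbb E[\xi\cdot(Y-Y_1)]\le O(1/L)$, and hence $\mathbb E|\xi-Y_1|^2\le\eta^2+O(1/L)$.

By (2.2), $\mu^\varepsilon_t$ is the law of $Y_t=L'\xi+\Xi$, where $L'=(1-t)L+t$ and
$$\Xi=(1-t)\sqrt{s_0}N'+\sqrt{\varepsilon t(1-t)}N+t(Y_1-\xi),\qquad\limsup_{L\to\infty}\|\Xi\|_{L^2}\le\sqrt{nv}+t\eta.$$
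Put $r=\frac{L'}5\min_{j\ne k}|x_j-x_k|$ and $w(x)=\sum_j(x-L'x_j)\,\zeta_r(x-L'x_j)$. The summands have disjoint supports, and $|w(Y_t)|\le\min_j|Y_t-L'x_j|\le|\Xi|$. Moreover, $\operatorname{div}w$ is bounded uniformly in $L$, and $\operatorname{div}w(Y_t)=n$ when $|\Xi|<r$. Thus $\mathbb E\operatorname{div}w(Y_t)\to n$. Testing (2.3) with multiples of $w$ yields
$$\limsup_{L\to\infty}S(\mu^\varepsilon_t)\le\limsup_{L\to\infty}\frac{n\,\mathbb E|w(Y_t)|^2}{(\mathbb E\operatorname{div}w(Y_t))^2}\le\Big(\sqrt v+\frac{t\eta}{\sqrt n}\Big)^2,$$
and (3.1) follows. $\blacklozenge$

Since $v\to0$ as $t\to1$, there is in general no bound on $\sup_t\mathcal I(\mu^\varepsilon_t)$ in terms of $n$, $\varepsilon$, $\mathcal I(\mu_0)$ and $\mathcal I(\mu_1)$, even if $\mu_1$ is Gaussian. Our main results say that each example is the worst case in its class.

**Theorem 3.3 (Gaussian comparison).** *Let $\mu_0,\mu_1$ be log-concave, $\varepsilon\ge0$ and $t\in\,]0,1[$. Then*
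$$S(\mu^\varepsilon_t)\ge G^\varepsilon_t\big(S(\mu_0),S(\mu_1)\big). \tag{3.2}$$
*If $\varepsilon>0$ and $\mathcal I(\mu_0),\mathcal I(\mu_1)<+\infty$, equality holds if and only if $\mu_0$ and $\mu_1$ are isotropic Gaussians.*

**Theorem 3.4 (One log-concave marginal).** *Let $\mu_1$ be log-concave, $\varepsilon\ge0$ and $t\in\,]0,1[$. Then, for every $\mu_0$,*
$$S(\mu^\varepsilon_t)\ge(1-t)^2S(\mu_0)+\varepsilon t(1-t). \tag{3.3}$$
*This is optimal for each fixed $\mu_1$: for all $s_0>0$,*
$$\inf\{S(\mu^\varepsilon_t):S(\mu_0)\ge s_0\}=(1-t)^2s_0+\varepsilon t(1-t).$$

The proofs are in Section 4.2. Neither theorem requires smoothness, strong convexity or full support. The first consequence is a bound that involves neither the temperature nor the dimension.

**Corollary 3.5.** *Let $\mu_0,\mu_1$ be log-concave with finite Fisher information. For all $\varepsilon\ge0$ and $t\in[0,1]$,*
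$$\mathcal I(\mu^\varepsilon_t)^{-1/2}\ge(1-t)\,\mathcal I(\mu_0)^{-1/2}+t\,\mathcal I(\mu_1)^{-1/2}. \tag{3.4}$$
*In particular,*
$$\mathcal I(\mu^\varepsilon_t)\le(1-t)\,\mathcal I(\mu_0)+t\,\mathcal I(\mu_1),\qquad\int_0^1\mathcal I(\mu^\varepsilon_t)\,\mathrm dt\le\sqrt{\mathcal I(\mu_0)\mathcal I(\mu_1)},$$
*and (1.1) holds uniformly in $\varepsilon\in[0,1]$.*

*Proof.* We have $G^\varepsilon_t(s_0,s_1)\ge((1-t)\sqrt{s_0}+t\sqrt{s_1})^2$, which gives (3.4). The next two bounds follow from the convexity of $u\mapsto u^{-2}$ and by integration in $t$. Finally, by the Cauchy–Schwarz inequality,
$$\int(1+|x|^2)|\nabla\varrho^\varepsilon_t|\,\mathrm dx\le\mathcal I(\mu^\varepsilon_t)^{1/2}\Big(\int(1+|x|^2)^2\,\mathrm d\mu^\varepsilon_t\Big)^{1/2},$$
and the last integral is uniformly bounded by (2.2). $\square$

Thus, for log-concave marginals, the finiteness hypothesis in the expansions of [CT21, Chi+20] can be checked at the endpoints. We also obtain a sharp bound on the cost at every temperature.

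**Corollary 3.6.** *Let $\mu_0,\mu_1$ be log-concave with finite Fisher information, and put $\sigma=\sqrt{S(\mu_0)S(\mu_1)}$. For every $\varepsilon>0$,*
$$\mathcal E(\varepsilon)\le\frac n2\int_0^\varepsilon\operatorname{arsinh}\Big(\frac r{2\sigma}\Big)\mathrm dr\le\frac{\varepsilon^2}8\sqrt{\mathcal I(\mu_0)\mathcal I(\mu_1)}.$$
*The first inequality is an equality for isotropic Gaussians.*

*Proof.* Let $s_i=S(\mu_i)$. The substitution $u=t/(1-t)$ gives
$$\int_0^1\frac{\mathrm dt}{G^r_t(s_0,s_1)}=\int_0^\infty\frac{\mathrm du}{s_0+u\sqrt{4\sigma^2+r^2}+s_1u^2}=\frac2r\operatorname{arsinh}\frac r{2\sigma}.$$
For compactly supported marginals the claim now follows from (F3), (3.2) and $\operatorname{arsinh}x\le x$.

In general, multiply both densities by $(1-|x|^2/R^2)_+^2$ and normalize. The new marginals are log-concave and compactly supported. As $R\to\infty$, the square roots of their densities converge in $H^1$, their entropies converge, and they converge in $W_2$. The minimum of the first two terms on the right of (2.1) is weakly lower semicontinuous in the marginals, by tightness and the joint lower semicontinuity of $H$. Hence the inequality passes to the limit.

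For the plan of Example 3.1, formula (2.1) gives $\mathcal E(\varepsilon)=n(\sigma-\kappa-\frac\varepsilon2)+\frac{n\varepsilon}2\log\frac\sigma\kappa$. With $x=\varepsilon/2\sigma$ this equals $n\sigma\,(1-\sqrt{1+x^2}+x\operatorname{arsinh}x)$, which is the middle term of the statement. $\square$

**Remark 3.7.** At $\varepsilon=0$, inequality (3.4) is an equality for every pair of positively homothetic marginals. The rigidity in Theorem 3.3 is therefore an effect of the temperature. If the $\mu_i$ are the squared Dirichlet ground states of two convex bodies, which are log-concave by [BL76], then (3.4) at $\varepsilon=0$ gives back the Brunn–Minkowski inequality of [BL76] for the first Dirichlet eigenvalue. $\blacklozenge$

## 4 Proofs

### 4.1 Technical results

We say that $\nu=e^{-U}\mathcal L^n\in\mathcal P_2(\mathbb R^n)$ is *regular*, with *potential* $U$, if $U\in C^2(\mathbb R^n)$ and $D^2U\in L^1(\nu)$. We say that it is *well conditioned* if moreover $c^{-1}\mathrm{Id}\le D^2U\le c\,\mathrm{Id}$ for some $c>0$. The latter is the assumption of [GNRT26].

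We first record the two classical covariance inequalities in the form that we need.

**Lemma 4.1.** *Let $\nu=e^{-U}\mathcal L^n\in\mathcal P_2(\mathbb R^n)$, with $U\in C^2(\mathbb R^n)$, have covariance matrix $\Sigma$.*

*(a) (Cramér–Rao) If $\nu$ is regular, then $\mathcal I(\nu)=\int\Delta U\,\mathrm d\nu$ and $\Sigma^{-1}\le\int D^2U\,\mathrm d\nu$.*

*(b) (Brascamp–Lieb) If $D^2U>0$ and $(D^2U)^{-1}$ is bounded, then $\Sigma\le\int(D^2U)^{-1}\mathrm d\nu$.*

*Proof.* (a) Integration by parts and Young's inequality give
$$\int\zeta_r^2|\nabla U|^2\mathrm d\nu=\int(\zeta_r^2\Delta U+2\zeta_r\nabla\zeta_r\cdot\nabla U)\,\mathrm d\nu\le\|\Delta U\|_{L^1(\nu)}+2\|\nabla\zeta_r\|_\infty^2+\frac12\int\zeta_r^2|\nabla U|^2\mathrm d\nu.$$
Hence $\nabla U\in L^2(\nu)$. Let $\bar x$ be the mean of $\nu$. Integrating by parts against $\zeta_r$ and letting $r\to\infty$, we now obtain
$$\int\nabla U\otimes\nabla U\,\mathrm d\nu=\int D^2U\,\mathrm d\nu,\qquad\int\nabla U\otimes(x-\bar x)\,\mathrm d\nu=\mathrm{Id}.$$
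The trace of the first identity is the formula for $\mathcal I(\nu)$. The two together give
$$0\le\int\big(\nabla U-\Sigma^{-1}(x-\bar x)\big)^{\otimes2}\mathrm d\nu=\int D^2U\,\mathrm d\nu-\Sigma^{-1}.$$

(b) This is [BL76, Theorem 4.1] applied to linear functions. $\square$

Let $J\subseteq\,]0,+\infty[$ be an open interval. We call $h\in C^1(J)$ *doubly convex* if both $h$ and $\tilde h(w):=h(1/w)$ are convex. Since $\tilde h'(1/u)=-u^2h'(u)$, this means that $h'(u)$ and $u^2h'(u)$ are both nondecreasing. In that case $\tilde h$ is doubly convex too. Such functions need not be monotone, and the next lemma uses both parts of Lemma 4.1.

**Lemma 4.2.** *Let $h$ be doubly convex on $J$. Let $\nu$ be regular, with potential $U$ and covariance $\Sigma$. Assume that $D^2U$ has spectrum in $J$ everywhere and that $(D^2U)^{-1}$ is bounded. Then $\Sigma^{-1}$ has spectrum in $J$, and*
$$\operatorname{tr}h(\Sigma^{-1})\le\int\operatorname{tr}h(D^2U)\,\mathrm d\nu.$$

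*Proof.* Write $M=D^2U$. By Lemma 4.1,
$$\Big(\int M^{-1}\mathrm d\nu\Big)^{-1}\le\Sigma^{-1}\le\int M\,\mathrm d\nu,$$
which proves the first claim. Let $p$ be a primitive of $(h')_+$, and define $q$ by $h(u)=p(u)+q(1/u)$. Then $q'=(\tilde h')_+$, so $p$ and $q$ are both convex and nondecreasing. Monotonicity of trace functions and Jensen's inequality give
$$\operatorname{tr}p(\Sigma^{-1})\le\int\operatorname{tr}p(M)\,\mathrm d\nu,\qquad\operatorname{tr}q(\Sigma)\le\int\operatorname{tr}q(M^{-1})\,\mathrm d\nu.$$
By convexity both integrands have integrable negative parts, so we may add the two inequalities. $\square$

From now on we fix $\varepsilon>0$ and $t\in\,]0,1[$, and scale both parameters away. With $\tau=\varepsilon t(1-t)$ and the notation of (2.2), set
$$X_0=\frac{(1-t)Y_0}{\sqrt\tau},\qquad X_1=\frac{tY_1}{\sqrt\tau},\qquad Z=X_0+X_1+N.$$
Then $\sqrt\tau Z\sim\mu^\varepsilon_t$. Inequalities (3.2) and (3.3) become, respectively,
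$$S(Z)\ge S(X_0)+S(X_1)+\sqrt{1+4S(X_0)S(X_1)}, \tag{4.1}$$
$$S(Z)\ge S(X_0)+1. \tag{4.2}$$
For comparison, the Blachman–Stam inequality would give $S(Z)\ge S(X_0)+S(X_1)+1$ if $X_0$ and $X_1$ were independent.

Since $X_0\cdot X_1=Y_0\cdot Y_1/\varepsilon$, the pair $(X_0,X_1)$ has density
$$e^{|x_0+x_1|^2/2}F_0(x_0)F_1(x_1) \tag{4.3}$$
for some Borel functions $F_0,F_1\ge0$. If $\phi$ denotes the standard Gaussian density, then $(X_0,X_1,Z)$ has density
$$\phi(z)\;e^{z\cdot x_0}F_0(x_0)\;e^{z\cdot x_1}F_1(x_1). \tag{4.4}$$
For $\{i,j\}=\{0,1\}$ define
$$\Lambda_i(z)=\log\int e^{z\cdot x}F_i(x)\,\mathrm dx,\qquad\Phi_i(x)=\log\int e^{z\cdot x+\Lambda_j(z)}\phi(z)\,\mathrm dz.$$
Up to scaling and a quadratic term, $\Lambda_0$ and $\Lambda_1$ are the two Schrödinger potentials at time $t$.

**Lemma 4.3.** *Let $\{i,j\}=\{0,1\}$.*

*(a) $\Lambda_i$ is finite and smooth, and $C_i(z):=D^2\Lambda_i(z)=\operatorname{Cov}(X_i\mid Z=z)>0$. The law of $Z$ is regular, and its potential has Hessian $D:=\mathrm{Id}-C_0-C_1$. In particular, $\mathcal I(Z)=\mathbb E\operatorname{tr}D(Z)$.*

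*(b) Suppose that $X_i$ has a regular law, with potential $U_i$. Then $\Phi_i$ is finite and smooth, and $\Sigma_i:=D^2\Phi_i>\mathrm{Id}$. The following conditional laws are regular for almost every value of the conditioning variable.*

| Conditional law | Hessian of the potential | Covariance |
|---|---|---|
| $X_i$ given $Z=z$ | $K_i:=D^2U_i+\Sigma_i$ | $C_i(z)$ |
| $Z$ given $X_i=x$ | $\mathrm{Id}-C_j$ | $\Sigma_i(x)$ |

*Moreover,*
$$\mathbb E\operatorname{tr}C_i(Z)^{-1}\le\mathcal I(X_i)+\mathbb E\operatorname{tr}\Sigma_i(X_i)<+\infty. \tag{4.5}$$

*(c) If in addition $D^2U_i\ge\theta\,\mathrm{Id}$ with $\theta>0$, then $C_i\le(1+\theta)^{-1}\mathrm{Id}$.*

*Proof.* (a) By Tonelli's theorem, for every $z$ we have
$$\phi(z)e^{\Lambda_0(z)+\Lambda_1(z)}=\mathbb E\,\phi(z-X_0-X_1)\in\,]0,+\infty[,$$
and this is the density of $Z$. Thus $\Lambda_i$ is a log-Laplace transform that is finite everywhere. It is therefore smooth, and its Hessian is the covariance of the density $e^{z\cdot x-\Lambda_i(z)}F_i(x)$. By (4.4), this is the conditional density of $X_i$. Since $\mathbb E\operatorname{tr}C_i(Z)\le\mathbb E|X_i|^2$, the law of $Z$ is regular, and Lemma 4.1(a) applies.

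(b) Integrating (4.4) gives $e^{-U_i}=F_ie^{\Phi_i}$ almost everywhere. So the convex function $\Phi_i$ is finite almost everywhere, hence everywhere, and it is smooth. Integrating first in $z$, we find
$$\Phi_i(x)=\frac{|x|^2}2+\log\int e^{x\cdot y+|y|^2/2}F_j(y)\,\mathrm dy,$$
so $\Sigma_i>\mathrm{Id}$. The two conditional densities are proportional to $e^{z\cdot x-U_i(x)-\Phi_i(x)}$ and to $e^{z\cdot x+\Lambda_j(z)-|z|^2/2}$, which gives the table.

Since $\mathbb E\operatorname{tr}\Sigma_i(X_i)\le\mathbb E|Z|^2$, the matrix $K_i(X_i)$ is integrable, and by (a) so is $C_j(Z)$. Regularity of the conditional laws follows from Fubini's theorem. Lemma 4.1(a) gives $C_i(Z)^{-1}\le\mathbb E[K_i(X_i)\mid Z]$, and (4.5) follows.

(c) Here $K_i\ge(1+\theta)\mathrm{Id}$, and we apply Lemma 4.1(b). $\square$

The next proposition is the central estimate. It compares the two potentials at time $t$ by passing to one endpoint and back, and the error is controlled by the Fisher information of that endpoint.

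**Proposition 4.4.** *Let $\mu_0,\mu_1$ be well conditioned and $\{i,j\}=\{0,1\}$. Let $h$ be doubly convex on $]0,1[$, with $u(1-u)h(u)$ bounded and $u^2h'(u)\ge-\alpha$ for a constant $\alpha$. Then*
$$\mathbb E\operatorname{tr}h\big(C_i(Z)\big)-\mathbb E\operatorname{tr}h\big(\mathrm{Id}-C_j(Z)\big)\le\alpha\,\mathcal I(X_i),$$
*and both expectations are finite.*

*Proof.* By Lemma 4.3, for $k=0,1$ the matrix $C_k$ has spectrum in $]0,1[$, the matrix $(\mathrm{Id}-C_k)^{-1}$ is bounded, and $C_k(Z)^{-1}$ is integrable. Hence both expectations are finite. The convex function $h$ is bounded below, so all the expectations that follow are well defined.

Apply Lemma 4.2, with $\tilde h$ on $]1,+\infty[$, to the law of $X_i$ given $Z$:
$$\operatorname{tr}h(C_i(Z))\le\mathbb E\big[\operatorname{tr}\tilde h(K_i(X_i))\,\big|\,Z\big].$$
The function $w\mapsto\tilde h(w)-\alpha w$ is nonincreasing, and $K_i-\Sigma_i=D^2U_i\ge0$. Therefore, pointwise,
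$$\operatorname{tr}\tilde h(K_i)\le\operatorname{tr}h(\Sigma_i^{-1})+\alpha\,\Delta U_i.$$
Finally apply Lemma 4.2, with $h$ on $]0,1[$, to the law of $Z$ given $X_i$:
$$\operatorname{tr}h(\Sigma_i(X_i)^{-1})\le\mathbb E\big[\operatorname{tr}h(\mathrm{Id}-C_j(Z))\,\big|\,X_i\big].$$
We conclude by taking expectations and using $\mathbb E\,\Delta U_i(X_i)=\mathcal I(X_i)$. $\square$

We now construct the functions to which Proposition 4.4 will be applied. The numbers $a$ and $b$ below are the eigenvalues of $C_0$ and $\mathrm{Id}-C_1$ in the isotropic Gaussian case.

**Lemma 4.5.** *Let $s_0,s_1>0$ and $s=s_0+s_1+\sqrt{1+4s_0s_1}$. There exist $0<a<b<1$ with $b-a=1/s$, constants $\alpha_0,\alpha_1>0$, and functions $h_0,h_1,\Theta\in C^1(]0,1[)$ with the following properties.*

*(a) $h_i$ satisfies the hypotheses of Proposition 4.4 with $\alpha=\alpha_i$.*

*(b) $\Theta$ vanishes on $]0,a]$, is strictly increasing on $[a,b]$, and on $[b,1[$ equals*
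$$\Theta(b)=\frac1s-\frac{\alpha_0}{s_0}-\frac{\alpha_1}{s_1}.$$

*(c) $u=\Theta(u)-h_0(u)+h_1(1-u)$ for all $u\in\,]0,1[$.*

*Moreover, $a$, $b$ and $\Theta(u)$ are continuous functions of $(s_0,s_1,u)$.*

*Proof.* Let $\kappa>0$ solve $\kappa(\kappa+1)=s_0s_1$, so that $s=s_0+s_1+2\kappa+1$. Set
$$a=\frac{s_0+\kappa}s,\qquad b=a+\frac1s=1-\frac{s_1+\kappa}s.$$
Since $(s_i+\kappa)(s_i+\kappa+1)=s_is$, we have $ab=s_0/s$ and $(1-a)(1-b)=s_1/s$. Hence
$$\frac1a-\frac1b=\frac1{s_0},\qquad\frac1{1-b}-\frac1{1-a}=\frac1{s_1}. \tag{4.6}$$
With $d=a^{-2}(1-b)^{-2}-b^{-2}(1-a)^{-2}>0$, define
$$\alpha_0=\frac{(1-b)^{-2}-(1-a)^{-2}}d,\qquad\alpha_1=\frac{a^{-2}-b^{-2}}d,\qquad\ell(u)=1-\frac{\alpha_0}{u^2}-\frac{\alpha_1}{(1-u)^2}.$$
Then $\alpha_0,\alpha_1>0$, the function $\ell$ is strictly concave, and $\ell(a)=\ell(b)=0$. So $\ell$ is positive on $]a,b[$, negative and increasing on $]0,a[$, and negative and decreasing on $]b,1[$. Consequently the functions
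$$\chi_0(u)=-\ell(u)\,\mathbf 1_{\{u>b\}},\qquad\chi_1(u)=-\ell(1-u)\,\mathbf 1_{\{u>1-a\}}$$
are continuous, nonnegative and nondecreasing. Define
$$\Theta(u)=\int_0^u\ell_+(v)\,\mathrm dv,\qquad h_i'(u)=-\frac{\alpha_i}{u^2}+\chi_i(u).$$

(a) Both $h_i'$ and $u^2h_i'=-\alpha_i+u^2\chi_i$ are nondecreasing, and the latter is at least $-\alpha_i$. The growth condition holds because $|h_i'|$ is bounded by a multiple of $u^{-2}+(1-u)^{-2}$.

(b) This follows from the sign of $\ell$ and from (4.6).

(c) We have $\Theta'(u)-h_0'(u)-h_1'(1-u)=\ell(u)+\alpha_0u^{-2}+\alpha_1(1-u)^{-2}=1$. It remains to choose the additive constant in $h_0$.

Continuity is clear from the formulas. $\square$

The last lemma will remove the regularity assumptions.

**Lemma 4.6.** *Every $\mu\in\mathcal P_2(\mathbb R^n)$ is the weak limit of regular measures $\mu^k$ with bounded densities such that $S(\mu^k)\to S(\mu)$. If $\mu$ is log-concave, the $\mu^k$ can be chosen well conditioned.*

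*Proof.* Let $Y\sim\mu$, and let $e^{-V}$ be the density of $Y_\delta=Y+\sqrt\delta N$. It is bounded and smooth, and
$$D^2V(y)=\delta^{-1}\mathrm{Id}-\delta^{-2}\operatorname{Cov}(Y\mid Y_\delta=y).$$
So the law of $Y_\delta$ is regular. Since $S(Y_\delta)\ge S(Y)$, upper semicontinuity gives $S(Y_\delta)\to S(Y)$ as $\delta\to0$.

If $\mu$ is log-concave, then $0\le D^2V\le\delta^{-1}\mathrm{Id}$ by Prékopa's theorem. For $\theta>0$, the probability measure proportional to $e^{-V-\theta|y|^2/2}$ is well conditioned. Its Fisher information is the average of $\Delta V+n\theta$, which tends to $\mathcal I(Y_\delta)$ as $\theta\to0$ by dominated convergence. A diagonal argument concludes the proof. $\square$

### 4.2 Proof of the main theorems

By (F2), (2.2) and the upper semicontinuity of $S$, inequalities (3.2) and (3.3) for $\varepsilon=0$ follow from those for $\varepsilon>0$. We may therefore use the rescaled variables of Section 4.1. Throughout, we write
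$$A=C_0(Z),\qquad B=\mathrm{Id}-C_1(Z),\qquad\text{so that}\qquad D(Z)=B-A,\qquad\mathcal I(Z)=\mathbb E\operatorname{tr}(B-A).$$

*Proof of Theorem 3.3.*

**Step 1: well-conditioned marginals.** Apply Lemma 4.5 with $s_i=S(X_i)$. The matrices $A$ and $B$ have spectrum in $]0,1[$. They need not commute, but we can apply identity (c) to each of them separately:
$$\operatorname{tr}(B-A)=\operatorname{tr}[\Theta(B)-\Theta(A)]+\operatorname{tr}[h_0(A)-h_0(B)]+\operatorname{tr}[h_1(\mathrm{Id}-B)-h_1(\mathrm{Id}-A)].$$
By Proposition 4.4, the last two terms have expectations at most $n\alpha_0/s_0$ and $n\alpha_1/s_1$. Using the value of $\Theta(b)$, we obtain
$$\mathcal I(Z)+\mathbb E\operatorname{tr}\Theta(A)+\mathbb E\operatorname{tr}\big[\Theta(b)\mathrm{Id}-\Theta(B)\big]\le\frac ns. \tag{4.7}$$
Both expectations are nonnegative, because $0\le\Theta\le\Theta(b)$. This proves (4.1).

We record a consequence for Step 3. Let $0<\eta<1/s$. If $\lambda_{\min}(B-A)<1/s-2\eta$, then $\lambda_{\max}(A)>a+\eta$ or $\lambda_{\min}(B)<b-\eta$. Hence (4.7) implies
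$$\omega\;\mathbb P\Big(\lambda_{\min}(D(Z))<\frac1s-2\eta\Big)\le\frac ns-\mathcal I(Z), \tag{4.8}$$
where $\omega=\min\{\Theta(a+\eta),\,\Theta(b)-\Theta(b-\eta)\}$ is positive and depends continuously on $(s_0,s_1,\eta)$.

**Step 2: general log-concave marginals.** Approximate $\mu_0,\mu_1$ by well-conditioned measures as in Lemma 4.6, and mark the corresponding objects with a superscript $k$. By (F1), $(X_0^k,X_1^k)\to(X_0,X_1)$ in law. Thus $S(Z)\ge\limsup_kS(Z^k)$, while $S(X^k_i)\to S(X_i)$. Inequality (4.1) passes to the limit.

**Step 3: the equality case.** Isotropic Gaussians give equality by Example 3.1. Conversely, suppose that $s_i=S(X_i)>0$ and $\mathcal I(Z)=n/s$. For the approximations of Step 2 we have $s^k\to s$ and $s^k\le S(Z^k)$. Since $\limsup_kS(Z^k)\le s$, it follows that $n/s^k-\mathcal I(Z^k)\to0$.

The density of $Z^k$ is $\mathbb E\,\phi(\cdot-X_0^k-X_1^k)$. It converges pointwise, with all its derivatives, to the positive density of $Z$. In particular $D^k\to D$ pointwise. By (4.8) and Fatou's lemma,
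$$\mathbb P\big(\lambda_{\min}(D(Z))<1/s-2\eta\big)=0\qquad\text{for all }0<\eta<1/s.$$
By continuity, $D\ge s^{-1}\mathrm{Id}$ everywhere. Since $\mathbb E\operatorname{tr}D(Z)=n/s$ by Lemma 4.3(a), we conclude that $D\equiv s^{-1}\mathrm{Id}$.

It follows that $\Lambda_0+\Lambda_1$ is a quadratic polynomial. The functions $F_i$ are integrable because $\Lambda_i(0)<+\infty$, and $e^{\Lambda_0+\Lambda_1}$ is the Laplace transform of $F_0*F_1$. So this convolution is a multiple of a Gaussian density. Cramér's theorem [Cra36] states that two independent random variables with Gaussian sum are Gaussian. Applied to all one-dimensional projections, it shows that $F_0$ and $F_1$ are multiples of Gaussian densities.

By (4.3), the pair $(X_0,X_1)$ is then a nondegenerate Gaussian vector. The marginals are thus well conditioned, and (4.7) applies to them directly. Both expectations in (4.7) must vanish, which means $A\le a\,\mathrm{Id}$ and $B\ge b\,\mathrm{Id}$. Since $B-A=(b-a)\mathrm{Id}$, we get $A=a\,\mathrm{Id}$ and $B=b\,\mathrm{Id}$. Hence $F_0$ and $F_1$ are isotropic, and by (4.3) so are $\mu_0$ and $\mu_1$. $\square$

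*Proof of Theorem 3.4.* Optimality follows from (3.3) and Example 3.2, so we only have to prove (4.2). By Lemma 4.6 and the argument of Step 2, we may assume that $\mu_0$ is regular and $\mu_1$ is well conditioned.

By Lemma 4.3, $A>0$, both $A$ and $A^{-1}$ are integrable, $0<B<\mathrm{Id}$, and $B^{-1}$ is bounded. The matrix $A$ may now have eigenvalues larger than $1$. We shall use the Brascamp–Lieb inequality only for the laws of $Z$ given $X_0$ and of $X_1$ given $Z$, whose potentials are still uniformly convex.

For the first of these laws, Lemma 4.1(b) gives $\Sigma_0(X_0)\le\mathbb E[B^{-1}\mid X_0]$. Together with (4.5), this yields
$$\mathbb E\operatorname{tr}(A^{-1}-B^{-1})\le\mathcal I(X_0). \tag{4.9}$$
For the second, Lemma 4.1(b) and $K_1\ge\Sigma_1$ give
$$\mathrm{Id}-B=C_1(Z)\le\mathbb E[\Sigma_1(X_1)^{-1}\mid Z].$$
Lemma 4.1(a), applied to the law of $Z$ given $X_1$, gives
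$$\Sigma_1(X_1)^{-1}\le\mathbb E[\mathrm{Id}-A\mid X_1].$$

Fix $a\in\,]0,1[$, and for $u>0$ set
$$\Theta_-(u)=\frac{(a-u)_+^2}u,\qquad\Theta_+(u)=\frac{(u-a)_+^2}u.$$
The function $v\mapsto\Theta_-(1-v)$ is nonnegative, nondecreasing and convex on $]-\infty,1[$, being a product of two such functions. The last two matrix inequalities and two applications of Jensen's inequality therefore give
$$\mathbb E\operatorname{tr}\Theta_-(B)\le\mathbb E\operatorname{tr}\Theta_-(A)\le a^2\,\mathbb E\operatorname{tr}A^{-1}<+\infty. \tag{4.10}$$
Moreover, $\Theta_+(A)\ge0$ and $\Theta_+(B)\le(1-a)^2\mathrm{Id}$. We now apply the identity
$$u=2a-\frac{a^2}u+\Theta_-(u)+\Theta_+(u)$$
to $B$ and to $A$. With (4.9) and (4.10), this gives
$$\mathcal I(Z)=\mathbb E\operatorname{tr}(B-A)\le a^2\,\mathcal I(X_0)+n(1-a)^2.$$
The choice $a=S(X_0)/(S(X_0)+1)$ yields $\mathcal I(Z)\le n/(S(X_0)+1)$, which is (4.2). $\square$
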